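\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calX}{\mathcal X}
\newcommand{\calM}{\mathcal M}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calE}{\mathcal E}
\newcommand{\blam}{\bm\lambda}
\newcommand{\bLam}{\bm\Lambda}
\newcommand{\bz}{\mathbf z}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\WPNG}{\operatorname{WPNG}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}

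\title{The Sample Complexity of Preference-Free Learning\\ in Multi-Objective Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-objective Markov game, the weights that the players put on their objectives may become known only after the data have been collected. Lin, Tan, He and Wang showed that $\tilde O(H^4S^2A/\epsilon^2)$ exploration episodes suffice to return an $\epsilon$-Nash equilibrium for all preference profiles at once, where $H$ is the horizon and $S$ and $A$ count states and joint actions. We show that, with $M$ objectives, the minimax number of episodes is
\[
\tilde\Theta\Big(\frac{H^3SA}{\epsilon^2}\,\min\Big\{S,\ M,\ \frac{H^2}{\epsilon^2}\Big\}\Big).
\]
The upper bound holds for every $\epsilon\le1$ with no additional term. The lower bound holds for two or more players, provided that $H$ and $M$ are at least logarithmically large and $\epsilon$ is at most a constant divided by the number of players. The rate is therefore linear in $S$ both when there are few objectives and when the accuracy is moderate, and in the second case the exponent of $1/\epsilon$ is four. The same rate governs coarse correlated equilibria, which can be computed by linear programming. The lower bound rests on a strategic effect: one player turns a faint preference of its own into a large payoff for another. We also show that estimating the weak Pareto-Nash gap of every policy is a harder task, which needs $\Omega(H^3S^2A/\epsilon^2)$ episodes even with one objective.
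\end{abstract}

\section{Introduction}

Agents that share an environment often pursue several goals, and the balance among these goals may be settled long after the environment has been explored. A fleet operator, for example, may gather driving data once and later revise how each vehicle weighs delay against energy use. Every revision defines a new game on the same dynamics, and one would like to solve all of these games from one dataset.

Lin et al.~\cite{lin} model this situation as a Multi-Objective Markov Game (MOMG). They prove that its weak Pareto-Nash equilibria are the Nash equilibria of its linear scalarizations. Their main learning result \cite[Theorem~4.1]{lin} is that, after $\tilde O(H^4S^2A/\epsilon^2)$ episodes of exploration without preferences, an $\epsilon$-Nash equilibrium can be returned for all preference profiles simultaneously. No lower bound accompanies it, and the number $M$ of objectives enters only through a logarithm.

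The difficulty in sharpening this bound is that equilibrium values are not continuous in the preferences. The optimal value of a single agent is Lipschitz in its reward, so similar preferences can share the same statistical evidence. In a general-sum game, a tiny change in one player's weights can reverse that player's action and change another player's value by order $H$. This paper determines what this discontinuity costs. Put
\begin{equation}\label{eq:kappa}
\kappa:=\min\{S,\ M,\ H^2/\epsilon^2\}.
\end{equation}
Our contributions are as follows.

\textbf{A Sharper Two-Phase Algorithm.} For every $\epsilon\le1$, we obtain the guarantee of \cite[Theorem~4.1]{lin}, in the same observation model, from $\tilde O(H^3SA\kappa/\epsilon^2)$ episodes (Theorem~\ref{thm:upper}). This saves a factor $HS/\kappa$, which is at least $H$ and is of order $HS$ when $M$ is bounded. If the Nash oracle is replaced by a linear program, the same data give coarse correlated equilibria.

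\textbf{A Matching Lower Bound.} Under mild conditions on the parameters, every algorithm needs $\Omega(H^3SA\kappa/\epsilon^2)$ episodes (Theorem~\ref{thm:lower}). This holds even if the rewards are known and coarse correlated equilibria are accepted. Each of the three terms in~\eqref{eq:kappa} is thus necessary. So is the size of the joint action space, a dependence that \cite{lin} lists as a limitation.

\textbf{Answering Queries Is Cheaper than Evaluating Policies.} The model learned in \cite{lin} also estimates the weak Pareto-Nash gap of every policy. We show that this second task takes $\tilde\Theta(H^3S^2A/\epsilon^2)$ episodes whatever the number of objectives (Theorem~\ref{thm:upper} and Proposition~\ref{prop:eval}). An analysis that certifies all policies therefore cannot reach our rate when $\kappa\ll S$.

\textbf{Related work.} For general-sum games, Liu et al.~\cite{liu} obtain $\tilde O(H^4S^2A/\epsilon^2)$ episodes for finitely many rewards, and \cite{lin} extends this to all linear preferences. With known rewards, running the reward-free method of M\'enard et al.~\cite{menard} on the MDP of joint actions gives $\tilde O(H^3S^2A/\epsilon^2)$. This is the best earlier bound we know for the present problem. Our rate improves on it by the factor $S/\kappa$, and Theorem~\ref{thm:lower} shows that no further polynomial saving is possible in its range. For one agent and a stationary kernel, Wu et al.~\cite{wu} give $\tilde O(\min\{M,S\}H^3SA/\epsilon^2)$. Wang~\cite{wang} shows that one agent with a generative model of a discounted MDP pays only a factor $\min\{S,\log M\}$, and reports that a lemma behind the lower bound of \cite{wu} fails for simplex weights. We use neither lower bound. The sampling model of \cite{wang} differs from ours, but the contrast is informative: in games the cost grows linearly in $M$ until it saturates. Appendix~\ref{app:related} credits the techniques that we borrow.

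\section{Background and Preliminaries}

\subsection{Multi-Objective Markov Games}
We use the model of \cite{lin}. There are $N$ players, a set $\calS$ of $S$ states, a horizon $H$, and an initial state $s_1$. Player $k$ has an action set $\calA_k$ with at least two elements, and $\calA=\prod_k\calA_k$ has $A$ elements. In particular, $N\le\log_2A$. We write $x=(h,s,a)$ for a triple in $\calX=[H]\times\calS\times\calA$. At $x$, the next state has law $P(\cdot\mid x)$ and player $k$ has the mean reward vector $\mathbf r_k(x)\in[0,1]^M$. For $f:\calS\to\mathbb R$, the mean and variance of $f$ under $P(\cdot\mid x)$ are $Pf(x)$ and $\Var_x(f)$.

Both $P$ and the rewards are unknown. In each episode, a central learner starts at $s_1$ and picks joint actions. After each step it sees the next state and a random reward vector in $[0,1]^M$ for every player. The joint law of these observations depends only on the current triple. The notation $\tilde O$ hides polynomials in the logarithms of $H,S,A,M,1/\epsilon$ and $1/\delta$, and hence also factors of $N$. Theorem~\ref{thm:upper} displays all of them.

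\subsection{Equilibria and Preference Queries}
A Markov policy $\pi$ assigns a distribution $\pi_h(\cdot\mid s)$ on $\calA$ to every step and state. It is a \emph{product} policy if all these distributions are products over the players. Let $\mathbf V^\pi_k\in[0,H]^M$ be the expected total reward of player $k$ from $s_1$. In the policy $(\pi'_k,\pi_{-k})$, player $k$ follows its own Markov policy $\pi'_k$ and the others independently follow the marginal of $\pi$. A preference profile is a tuple $\bLam=(\blam_1,\dots,\blam_N)$ of points in the simplex $\Delta_M$. Define
\[
\Gap_{\bLam}(\pi)=\max_k\sup_{\pi_k'}\ \blam_k^\top\big(\mathbf V_k^{(\pi'_k,\pi_{-k})}-\mathbf V_k^\pi\big),\qquad
\WPNG(\pi)=\max_k\sup_{\pi_k'}\min_{i\in[M]}\big(\mathbf V_k^{(\pi'_k,\pi_{-k})}-\mathbf V_k^\pi\big)_i .
\]
A policy with $\Gap_{\bLam}(\pi)\le\epsilon$ is an $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) for $\bLam$. If it is also a product policy, it is an $\epsilon$-Nash equilibrium ($\epsilon$-NE). The quantity $\WPNG$ is the weak Pareto-Nash gap of \cite{lin}. Since $\WPNG\le\Gap_{\bLam}$, an $\epsilon$-NE is an $\epsilon$-weak Pareto-Nash equilibrium ($\epsilon$-WPNE).

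\begin{definition}[Preference-free learner]\label{def:learner}
An $(\epsilon,\delta)$-learner explores without seeing any preference and then outputs a map $\bLam\mapsto\hat\pi_{\bLam}$ into Markov policies. In every MOMG, with probability at least $1-\delta$, it must satisfy $\Gap_{\bLam}(\hat\pi_{\bLam})\le\epsilon$ for all $\bLam\in(\Delta_M)^N$ simultaneously.
\end{definition}

\section{Preference-Free Learning at the Minimax Rate}\label{sec:upper}

Algorithm~\ref{alg:main} keeps the two phases of \cite{lin} but changes both. Given an integer $T$, an accuracy $\epsilon\in(0,H]$ and a confidence $\delta\in(0,1)$, it runs $2T$ episodes and uses
\[
L=\log\frac{10NMS^2AHT}{\delta},\qquad m=\Big\lceil\frac{128H^2\log(4HSA)}{\epsilon^2}\Big\rceil,\qquad \calM=\{\blam\in\Delta_M:m\blam\in\mathbb Z^M\}.
\]

\textbf{Phase 1: exploration.} The first $T$ episodes run optimistic Q-learning over joint actions, with zero reward and a bonus inversely proportional to the visit count. Their purpose is to find policies that together cover the reachable triples. The next $T$ episodes replay these policies, and the model is fitted to the replay alone. The number $n(x)$ of samples used at each triple is fixed before the replay, which makes the estimates at different steps independent.

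\textbf{Phase 2: planning.} A query is first rounded to the grid $\calM$. The rounded empirical game is then solved by backward induction with a \emph{stage solver}. This is a fixed measurable map from the payoff tables of a one-shot game to one of its coarse correlated equilibria. It may be an exact Nash oracle, as in \cite{lin}, or a linear program with $A$ variables. Rounding and the fixed solver together limit the number of continuation values that the planner can produce.

\begin{algorithm}[!htb]
\caption{Explore, Replay, and Round}\label{alg:main}
\begin{algorithmic}[1]
\item[] \COMMENT{Phase 1: exploration}
\STATE Set $C(x)=0$ and $\overline W(x)=0$ for all $x$. Let $\alpha_j=(H+1)/(H+j)$.
\FOR{$t=1,\dots,T$}
\STATE Set $Q^t(x)=\min\{2,\ \overline W(x)+48HL/C(x)\}$, with $Q^t(x)=2$ if $C(x)=0$.
\STATE Set $W^t_h(s)=\max_aQ^t(h,s,a)$ and $W^t_{H+1}=0$. Run a deterministic policy $\pi^t$ that is greedy for $Q^t$.
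\STATE For each visited $x=(h,s,a)$ with next state $s'$, increase $C(x)$ by one and set\\ $\overline W(x)\leftarrow(1-\alpha_{C(x)})\overline W(x)+\alpha_{C(x)}W^t_{h+1}(s')$.
\ENDFOR
\STATE Set $n(x)=\lceil C(x)/8\rceil$ if $C(x)\ge10L$, and $n(x)=0$ otherwise.
\STATE Run each of $\pi^1,\dots,\pi^T$ once more. Let $\hat P(\cdot\mid x)$ and $\hat{\mathbf r}_k(x)$ be the empirical averages over the first $n(x)$ visits to $x$ in this replay. If $n(x)=0$ or there are too few visits, use the uniform law and $\mathbf 0$.
\item[] \COMMENT{Phase 2: planning for a query $\bLam$}
\STATE For each $k$, pick any $\tilde\blam_k\in\calM$ with $\max_x|(\tilde\blam_k-\blam_k)^\top\hat{\mathbf r}_k(x)|\le\epsilon/(16H)$. Set $\hat V_{k,H+1}=0$.\label{line:round}
\FOR{$h=H,\dots,1$ and each $s\in\calS$}
\STATE Set $\hat Q_k(x)=\tilde\blam_k^\top\hat{\mathbf r}_k(x)+\hat P\hat V_{k,h+1}(x)$ for all $k$ and all $x=(h,s,a)$, $a\in\calA$.
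\STATE Let $\hat\pi_h(\cdot\mid s)$ be the output of the stage solver on $(\hat Q_k(h,s,\cdot))_{k\in[N]}$.
\STATE Set $\hat V_{k,h}(s)=\E_{a\sim\hat\pi_h(\cdot\mid s)}\hat Q_k(h,s,a)$ for all $k$.
\ENDFOR
\STATE \textbf{Return:} $\hat\pi_{\bLam}=\hat\pi$.
\end{algorithmic}
\end{algorithm}

The rounding in Line~\ref{line:round} always exists, and random sampling finds it in at most two trials on average (Lemma~\ref{lem:round}).

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Gamma=\min\{SL,\ L+N\log|\calM|\}$, and suppose that
\begin{equation}\label{eq:T}
T\ge10^6\,H^3SAL\Big(\frac{\Gamma}{\epsilon^2}+\frac L\epsilon\Big).
\end{equation}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item For every $\bLam\in(\Delta_M)^N$, the policy $\hat\pi_{\bLam}$ is an $\epsilon$-CCE for $\bLam$. If the stage solver returns Nash equilibria, it is an $\epsilon$-NE for $\bLam$ and an $\epsilon$-WPNE.
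\item If~\eqref{eq:T} also holds with $SL$ in place of $\Gamma$, then the model $(\hat P,\hat{\mathbf r})$ gives the $\WPNG$ of every Markov policy to within $\epsilon$, and every Nash equilibrium of every scalarization of this model is an $\epsilon$-NE for the same profile.
\end{enumerate}
For $\epsilon\le1$, the first statement needs $\tilde O(H^3SA\kappa/\epsilon^2)$ episodes and the second needs $\tilde O(H^3S^2A/\epsilon^2)$.
\end{theorem}

\begin{proof}[Proof sketch (Appendix~\ref{app:upper})]
\emph{Coverage.} There is a set of triples that every policy enters with probability $\tilde O(H^2SA/T)$. Before entering it, every policy accumulates a total of $\tilde O(HSA/T)$ of the weights $1/n(x)$ in expectation (Lemma~\ref{lem:cover}).

\emph{Concentration.} For a fixed grid profile, $\hat V_{k,h+1}$ depends only on samples from steps after $h$. Bernstein's inequality and a union bound over $\calM^N$ therefore control $(\hat P-P)\hat V_{k,h+1}$. The logarithm of the grid size is $\tilde O(\min\{M,H^2/\epsilon^2\})$. A bound that covers all functions costs $S$ instead (Lemma~\ref{lem:conc}).

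\emph{From residuals to equilibria.} The one function $\hat V_k$ is compared with the true value of $\hat\pi$ and of every deviation by player $k$. A deviation can only lose in the empirical stage games. This sign condition bounds the total variance of $\hat V_k$ along its trajectory by $O(H^2)$ (Lemma~\ref{lem:compare}). The Cauchy--Schwarz inequality then gives an error of $\tilde O(H\sqrt{\Gamma HSA/T})$.
\end{proof}

\begin{remark}
The first statement concerns the equilibrium that Phase~2 selects, as does \cite[Theorem~4.1]{lin}. The appendix of \cite{lin} also covers all empirical equilibria and the evaluation of all policies. We obtain these only at the larger sample size of the second statement, whose order is that of \cite{menard}. For $1<\epsilon\le H$, the bound has the extra term $\tilde O(H^3SA/\epsilon)$, which is still below the bound of \cite{lin}.
\end{remark}

\section{Lower Bounds for Preference-Free Learning}\label{sec:lower}

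We now show that the rate of Theorem~\ref{thm:upper} cannot be improved. The action sets in this section are arbitrary, with at least two actions each.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $S\ge16$ and $H\ge4\log_2S$, and assume one of the two conditions
\[
\text{(i)}\ \ M\ge36\log(HSA)\ \text{ and }\ \epsilon\le\frac1{512N},\qquad
\text{(ii)}\ \ M\ge16\ \text{ and }\ \epsilon\le\frac1{128N(HSA)^2}.
\]
If an $(\epsilon,1/2)$-learner always stops within $T$ episodes, then $T\ge cH^3SA\kappa/\epsilon^2$. This remains true when the rewards are deterministic and known.
\end{theorem}

\begin{proof}[Proof sketch (Appendix~\ref{app:lower})]
We hide $D=\Theta(\kappa)$ signs in each of $\Omega(HSA)$ transition laws, as perturbations of relative size $\Theta(\epsilon/H)$. One half of each preference vector directs the players to one of these transitions. The other half encodes an arbitrary $v\in\{\pm1\}^D$.

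Simplex weights on $2D$ objectives can express every such $v$ in the reward of player~2, but only with amplitude $1/\sqrt D$ per step. Over $\Theta(H)$ steps this incentive exceeds $\epsilon$ by a large constant factor as long as $D\lesssim H^2/\epsilon^2$. Player~2 must then follow $v$ at most outcomes. Its actions pay player~1 with amplitude one, so the factor $1/\sqrt D$ disappears. Player~1 in turn has to bet on the sign of the correlation between $v$ and the hidden signs. The answers to all queries reveal three quarters of these signs, and this takes $\Omega(HSA\cdot D\cdot H^2/\epsilon^2)$ episodes.
\end{proof}

\begin{remark}
For one fixed reward, Markov CCEs can be learned with a number of episodes polynomial in $\max_k|\calA_k|$ \cite{cui}. By Theorem~\ref{thm:lower}, this is impossible for post-hoc preferences once there are logarithmically many objectives.
\end{remark}

If whole policies can be queried, player~2 needs no incentive at all. The restrictions $D\lesssim M$ and $D\lesssim H^2/\epsilon^2$ then disappear.

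\begin{proposition}[Evaluating all policies]\label{prop:eval}
Let $N\ge2$, $S\ge16$, $H\ge4\log_2S$, $M\ge1$ and $\epsilon\le1/32$. Suppose that an algorithm uses at most $T$ episodes and, in every MOMG, with probability at least $1/2$, estimates the $\WPNG$ of all deterministic Markov policies to within $\epsilon$. Then $T\ge cH^3S^2A/\epsilon^2$ for an absolute constant $c>0$.
\end{proposition}

\section{Conclusion}
We determined, up to logarithmic factors, how many episodes are needed to answer all preference queries in an MOMG. The rate $H^3SA\min\{S,M,H^2/\epsilon^2\}/\epsilon^2$ is the same for Nash and coarse correlated equilibria, and it can be far below the cost of evaluating all policies. The bounds are proved to match only under the conditions of Theorem~\ref{thm:lower}. In particular, we do not show that the factor $A$ is necessary when $M$ is sublogarithmic and $\epsilon$ is moderate. Our algorithm collects data centrally, and it still needs an exact oracle when Nash equilibria are requested. The precise power of $N$ in the logarithmic factors also remains open.

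\appendix

\section{Related Works}\label{app:related}

\textbf{Exploration.} Optimistic Q-learning and its step sizes are due to Jin et al.~\cite{jinq}. Zhang et al.~\cite{zms} run it with zero reward, and M\'enard et al.~\cite{menard} use bonuses of order $1/n$. Coverage measured by sums of inverse counts comes from reward-agnostic exploration in MDPs \cite{li,ridel}. Those results have lower-order terms that are at least quadratic in $S$ and would hide the regime $\kappa=H^2/\epsilon^2$, so we prove the coverage statement that we need. Li et al.~\cite{li} subsample to counts fixed in advance. Chen and Zhang~\cite{chen} replay exploration policies to obtain fresh samples for a finite list of known rewards.

\textbf{Planning.} Sparse rounding of a convex combination is Maurey's empirical method; see Alth\"ofer~\cite{althofer}. Wang~\cite{wang} applies it to the rewards of one agent and then chains over scales. Chaining uses the Lipschitz continuity of optimal values, and Theorem~\ref{thm:lower} shows that no comparable saving exists in general-sum games. The total variance argument goes back to Azar et al.~\cite{azar}, and a one-sided version for discounted MDPs appears in \cite{wang}.

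\textbf{Lower bounds.} The waiting state followed by a tree is from Domingues et al.~\cite{domingues}. Hiding many signs in each transition law follows the reward-free lower bounds of \cite{jinrf,ridel}, and \cite{wang} selects actions through a code in the reward vector. Zhang et al.~\cite{zkby} show that rewards revealed after sampling force a dependence on the product of the action sets in zero-sum games. The ingredient that we add is the amplification of a weak preference by a second player, which produces the terms $M$ and $H^2/\epsilon^2$.

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

This appendix proves Theorem~\ref{thm:upper}. Lemma~\ref{lem:round} treats the rounding, and Lemmas~\ref{lem:cover} and~\ref{lem:replay} treat the two halves of Phase~1. Lemma~\ref{lem:conc} bounds the estimation error at each triple. Lemma~\ref{lem:compare} converts these bounds into bounds on values.

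\paragraph{Notation.} Write $X=HSA$. Let $C^t(x)$ be the count before episode $t$, and let $C(x)=C^{T+1}(x)$. A trajectory visits the triples $x_h=(h,s_h,a_h)$, and $\Prob^\nu$ and $\E^\nu$ refer to the trajectory of a policy $\nu$ in the true game. Put $\alpha_j^i=\alpha_i\prod_{l=i+1}^j(1-\alpha_l)$ for $1\le i\le j$. By \cite[Eq.~(4.2) and Lemma~4.1]{jinq},
\begin{equation}\label{eq:alpha}
\sum_{i=1}^j\alpha_j^i=1,\qquad\max_{i\le j}\alpha_j^i\le\frac{2H}j,\qquad\sum_{j\ge i}\alpha_j^i=1+\frac1H .
\end{equation}
We also use Bernstein's inequality in the following form. The average of $n$ i.i.d.\ variables in $[0,R]$ with variance $\sigma^2$ is within $\sqrt{2\sigma^2y/n}+Ry/n$ of its mean with probability at least $1-2e^{-y}$.

\begin{lemma}[Rounding]\label{lem:round}
Fix $\blam\in\Delta_M$ and any table $\hat{\mathbf r}:\calX\to[0,1]^M$. Let $\tilde\blam\in\calM$ be the empirical distribution of $m$ independent draws from $\blam$. With probability at least $1/2$, we have $\max_x|(\tilde\blam-\blam)^\top\hat{\mathbf r}(x)|\le\epsilon/(16H)$. Moreover, $\log|\calM|\le\min\{M\log(m+1),\ m\log M\}$.
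\end{lemma}
\begin{proof}
By Hoeffding's inequality, the bound fails at a given $x$ with probability at most $2\exp(-m\epsilon^2/(128H^2))\le1/(2X)$. A point of $\calM$ is determined by $M$ integers in $\{0,\dots,m\}$, and also by a sequence of $m$ elements of $[M]$.
\end{proof}

The next lemma shows that Q-learning is optimistic for a convex transform of a coverage value. Convexity makes every backup gain a variance term, and this is why a bonus of order $H/n$ suffices.

\begin{lemma}[Coverage]\label{lem:cover}
Let $u=100H^2SAL^2/T$. With probability at least $1-XTe^{-L}$, there is a set $B\subseteq\calX$ such that $n(x)\ge1$ outside $B$ and every Markov policy $\nu$ satisfies
\begin{equation}\label{eq:cover}
\Prob^\nu(\tau\le H)+HL\;\E^\nu\sum_{h<\tau}\frac1{n(x_h)}\le u .
\end{equation}
Here $\tau$ is the first step with $x_\tau\in B$, and $\tau=H+1$ if there is none.
\end{lemma}
\begin{proof}
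For $t\le T+1$, let $\rho^t(x)=\min\{1,10HL/C^t(x)\}$, with $\rho^t(x)=1$ if $C^t(x)=0$. Set $U^t_{H+1}=0$ and, for $x=(h,s,a)$,
\[
U^t(x)=\min\{1,\ \rho^t(x)+PU^t_{h+1}(x)\},\qquad U^t_h(s)=\max_aU^t(h,s,a).
\]
These functions are determined before episode $t$ and are nonincreasing in $t$. Let $\phi(y)=y+y^2$. On $[0,1]$ this function is increasing and $3$-Lipschitz, and $y\le\phi(y)\le2$.

\emph{Step 1: a martingale bound.} Fix $x=(h,s,a)$ and $j\le T$. If the $i$-th visit to $x$ occurs in episode $t_i$ and leads to the state $s_i'$, put
\[
Y_i=U^{t_i}_{h+1}(s'_i),\qquad\bar Y_i=PU^{t_i}_{h+1}(x),\qquad\chi_i=\phi(Y_i)-\phi(\bar Y_i).
\]
Put $\chi_i=0$ if there is no such visit. Condition on the history just before $s_i'$ is drawn, and let $\sigma_i^2$ be the conditional variance of $Y_i$. Then $\chi_i$ has conditional mean $\sigma_i^2$ and conditional second moment at most $9\sigma_i^2$, and $|\chi_i|\le2$. The deterministic numbers $c_i=j\alpha_j^i/(18H)$ lie in $[0,1/9]$ by~\eqref{eq:alpha}. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{-c_i\chi_i}$ is at most $1-c_i\sigma_i^2+9c_i^2\sigma_i^2\le1$. Hence $\E\exp(-\sum_{i\le j}c_i\chi_i)\le1$. By Markov's inequality and a union bound, with probability at least $1-XTe^{-L}$,
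\begin{equation}\label{eq:mart}
\sum_{i\le j}\alpha_j^i\chi_i\ge-\frac{18HL}j\qquad\text{for all }x\in\calX\text{ and }j\le T.
\end{equation}
We work on this event.

\emph{Step 2: optimism.} We show by induction on $t\le T$ that $Q^t(x)\ge\phi(U^t(x))$ for all $x$. This implies $W^t_h\ge\phi(U_h^t)$ for all $h$. The claim is clear if $C^t(x)=0$. If $C^t(x)=j\ge1$, then at the start of episode $t$,
\[
\overline W(x)=\sum_{i\le j}\alpha_j^iW^{t_i}_{h+1}(s_i')\ge\sum_{i\le j}\alpha_j^i\phi(Y_i)\ge\sum_{i\le j}\alpha_j^i\phi(\bar Y_i)-\frac{18HL}j\ge\phi\big(PU^t_{h+1}(x)\big)-\frac{18HL}j .
\]
The three inequalities use the induction hypothesis, \eqref{eq:mart}, and $U^{t_i}\ge U^t$. On the other hand, $\phi(U^t(x))\le\phi(PU^t_{h+1}(x))+30HL/j$ and $\phi(U^t(x))\le2$. The claim follows from the definition of $Q^t$.

\emph{Step 3: summation.} Let $w_h=\sum_{t\le T}W_h^t(s_h^t)$, where $s_h^t$ is the state at step $h$ of episode $t$. Since $\pi^t$ is greedy, $w_h$ is the sum of $Q^t$ over the triples visited at step $h$. Group these terms by triple, bound the first visit by $2$, and apply the last identity in~\eqref{eq:alpha}. As $1+\log T\le L$,
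\[
w_h\le SA\big(2+48HL(1+\log T)\big)+\Big(1+\frac1H\Big)w_{h+1}\le50HSAL^2+\Big(1+\frac1H\Big)w_{h+1}.
\]
We have $w_{H+1}=0$ and $\sum_{i<H}(1+1/H)^i\le(e-1)H$, so $w_1\le100H^2SAL^2$. Step~2 gives $U_1^{T+1}(s_1)\le U_1^t(s_1)\le W_1^t(s_1)$ for every $t\le T$. Averaging over $t$ yields $U_1^{T+1}(s_1)\le u$.

\emph{Step 4: the set $B$.} Drop the superscript $T+1$, and let $B=\{x:\rho(x)+PU_{h+1}(x)\ge1\}$. On $B$ we have $U(x)=1$. Outside $B$ we have $U(x)=\rho(x)+PU_{h+1}(x)$ and $\rho(x)<1$. There $C(x)>10HL$, so $n(x)\ge C(x)/8$ and $\rho(x)\ge HL/n(x)$. With $I_h=\mathbf 1\{\tau>h\}$ and $U_h(s_h)\ge U(x_h)$, we get
\[
\E^\nu[I_{h-1}U_h(s_h)]\ge\Prob^\nu(\tau=h)+\E^\nu[I_h\rho(x_h)]+\E^\nu[I_hU_{h+1}(s_{h+1})].
\]
Summing over $h\in[H]$ proves~\eqref{eq:cover}.
\end{proof}

\begin{lemma}[Replay]\label{lem:replay}
With probability at least $1-2Xe^{-L}$, the replay visits every triple $x$ at least $n(x)$ times.
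\end{lemma}
\begin{proof}
Let $\bar C(x)=\sum_{t\le T}\Prob^{\pi^t}(x_h=x)$, and let $C'(x)$ be the number of replay visits. A Bernoulli variable $Y$ with mean $p$ satisfies $\E e^{Y}\le e^{2p}$ and $\E e^{-Y}\le e^{-p/2}$. Applying these bounds conditionally in each episode gives
\[
\E e^{C(x)-2\bar C(x)}\le1,\qquad\E e^{\bar C(x)/2-C'(x)}\le1 .
\]
Hence, with the stated probability, $C(x)\le2\bar C(x)+L$ and $C'(x)\ge\bar C(x)/2-L$ for all $x$. If $C(x)\ge10L$, then $C'(x)\ge C(x)/4-5L/4\ge C(x)/8$. Since $C'(x)$ is an integer, it is at least $n(x)$.
\end{proof}

For $f:\calS\to[0,H]$ and $y>0$, define the radius
\[
R_y(x,f)=\sqrt{\frac{2y\Var_x(f)}{n(x)}}+\frac{Hy}{n(x)} .
\]

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-(2+2NM+2S+2N)Xe^{-L}$, the following hold for all $k$ and all $x=(h,s,a)$ with $n(x)\ge1$.
\begin{enumerate}
\item[(a)] $\|\hat{\mathbf r}_k(x)-\mathbf r_k(x)\|_\infty\le\sqrt{L/(2n(x))}$.
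\item[(b)] $|(\hat P-P)f(x)|\le R_{SL}(x,f)$ for every $f:\calS\to[0,H]$.
\item[(c)] $|(\hat P-P)\hat V_{k,h+1}(x)|\le R_\Gamma(x,\hat V_{k,h+1})$ for the values that Phase~2 computes from any rounded profile in $\calM^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the first $T$ episodes, which fixes the policies and the numbers $n(x)$. We may generate the replay by drawing in advance an i.i.d.\ list of observations for each triple, independently across triples, and letting the $i$-th visit read the $i$-th entry. Define ideal estimates from the first $n(x)$ entries of each list, with the default values when $n(x)=0$. On the event of Lemma~\ref{lem:replay}, they equal the estimates of the algorithm. It therefore suffices to treat the ideal estimates.

Hoeffding's inequality gives (a) with failure probability at most $2NMXe^{-L}$. Bernstein's inequality gives
\[
|\hat P(s'\mid x)-P(s'\mid x)|\le\sqrt{2P(s'\mid x)L/n(x)}+L/n(x)\qquad\text{for all }x,s',
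\]
with failure probability at most $2SXe^{-L}$. Write $(\hat P-P)f(x)=\sum_{s'}(\hat P-P)(s'\mid x)\,(f(s')-Pf(x))$. The Cauchy--Schwarz inequality then gives (b).

For (c), fix a profile in $\calM^N$. The stage solver is a fixed map, so $\hat V_{k,h+1}$ is a function of the lists at steps $h+1,\dots,H$. It is thus independent of the list at $x$. Apply Bernstein's inequality conditionally on $\hat V_{k,h+1}$, with $y=L+N\log|\calM|$. A union bound over profiles, players and triples costs at most $2NXe^{-L}$. Together with (b), this proves (c).
\end{proof}

The last lemma is deterministic. It applies to the returned policy and to all deviations from it, so no concentration bound for best-response values is needed.

\begin{lemma}[Value comparison]\label{lem:compare}
Let $B$ and $u$ be as in Lemma~\ref{lem:cover}, let $y\ge L$ and $\eta\ge0$, and put $\zeta=yu/(HL)$. Let $\nu$ be a Markov policy, and let $V^\nu$ be its true value from $s_1$ for a reward $r:\calX\to[0,1]$. Let $\hat Q:\calX\to[0,H]$ and $\hat V_h:\calS\to[0,H]$, with $\hat V_{H+1}=0$. Assume that
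\[
g_h(s):=\hat V_h(s)-\E_{a\sim\nu_h(\cdot\mid s)}\hat Q(h,s,a)\ge0\qquad\text{for all }h,s,
\]
and that the residual $\xi(x):=\hat Q(x)-r(x)-P\hat V_{h+1}(x)$ satisfies
\[
|\xi(x)|\le\eta+\sqrt{L/(2n(x))}+R_y(x,\hat V_{h+1})\qquad\text{for all }x=(h,s,a)\notin B.
\]
Then
\[
V^\nu-\hat V_1(s_1)\le2H\eta+8H\sqrt\zeta+10H\zeta+Hu .
\]
If $g\equiv0$, the same bound holds for $|V^\nu-\hat V_1(s_1)|$.
\end{lemma}
\begin{proof}
All expectations are under $\nu$. Let $I_h=\mathbf 1\{\tau>h\}$, and define
\[
J=\E\sum_hI_{h-1}g_h(s_h),\qquad\calE=\E\sum_hI_h|\xi(x_h)|,\qquad\Sigma=\E\sum_hI_h\Var_{x_h}(\hat V_{h+1}).
\]

\emph{Values.} By the definitions of $g$ and $\xi$,
\[
\E[I_{h-1}\hat V_h(s_h)]=\E[I_{h-1}g_h(s_h)]+\E[\mathbf 1\{\tau=h\}\hat Q(x_h)]+\E\big[I_h\big(r(x_h)+\xi(x_h)+\hat V_{h+1}(s_{h+1})\big)\big].
\]
Summing over $h$ gives
\[
\hat V_1(s_1)=J+\E[\mathbf 1\{\tau\le H\}\hat Q(x_\tau)]+\E\sum_hI_h\big(r(x_h)+\xi(x_h)\big).
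\]
Both $\hat Q(x_\tau)$ and the true reward collected from step $\tau$ onward lie in $[0,H]$, and $\Prob^\nu(\tau\le H)\le u$. Hence
\begin{equation}\label{eq:val}
|\hat V_1(s_1)-J-V^\nu|\le\calE+Hu,\qquad 0\le J\le H+\calE .
\end{equation}

\emph{Variances.} Jensen's inequality over the action $a_h$ gives
\[
\E[I_{h-1}\hat Q(x_h)^2]\ge\E\big[I_{h-1}\big(\hat V_h(s_h)-g_h(s_h)\big)^2\big]\ge\E\big[I_{h-1}\big(\hat V_h(s_h)^2-2Hg_h(s_h)\big)\big].
\]
On $\{\tau=h\}$ we have $\hat Q(x_h)^2\le H^2$. On $\{\tau>h\}$, factoring the difference of squares gives
\[
\hat Q(x_h)^2\le\big(P\hat V_{h+1}(x_h)\big)^2+2H(1+|\xi(x_h)|)=P(\hat V_{h+1}^2)(x_h)-\Var_{x_h}(\hat V_{h+1})+2H(1+|\xi(x_h)|).
\]
Combine these bounds and sum over $h$. The terms $\E[I_{h-1}\hat V_h(s_h)^2]$ telescope, and~\eqref{eq:val} yields
\[
\Sigma\le2HJ+3H^2+2H\calE\le5H^2+4H\calE .
\]

\emph{Residuals.} By~\eqref{eq:cover}, $y\,\E\sum_hI_h/n(x_h)\le\zeta$. The assumption on $\xi$ and the Cauchy--Schwarz inequality give
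\[
\calE\le H\eta+\sqrt{H\zeta/2}+\sqrt{2\zeta\Sigma}+H\zeta .
\]
Moreover, $\sqrt{2\zeta\Sigma}\le H\sqrt{10\zeta}+\sqrt{8H\zeta\calE}\le H\sqrt{10\zeta}+\calE/2+4H\zeta$. Therefore $\calE\le2H\eta+8H\sqrt\zeta+10H\zeta$. Both claims now follow from~\eqref{eq:val}, since $J\ge0$, and $J=0$ when $g\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The events of Lemmas~\ref{lem:cover} and~\ref{lem:conc} fail with total probability at most
\[
(T+2+2NM+2S+2N)Xe^{-L}\le\delta .
\]
We work on their intersection. Take $y=\Gamma$ and $\eta=\epsilon/(16H)$. Condition~\eqref{eq:T} gives $\zeta=100HSAL\Gamma/T\le(\epsilon/(72H))^2$ and $u\le\epsilon/(8H)$. The bound of Lemma~\ref{lem:compare} is then at most $\epsilon/8+18H\sqrt\zeta+\epsilon/8\le\epsilon/2$.

Fix a query $\bLam$, any rounding allowed by Line~\ref{line:round}, and a player $k$. Take $r=\blam_k^\top\mathbf r_k$, $\hat Q=\hat Q_k$ and $\hat V_h=\hat V_{k,h}$. The residual is
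\[
\xi=(\tilde\blam_k-\blam_k)^\top\hat{\mathbf r}_k+\blam_k^\top(\hat{\mathbf r}_k-\mathbf r_k)+(\hat P-P)\hat V_{k,h+1}.
\]
It satisfies the hypothesis of Lemma~\ref{lem:compare} by Line~\ref{line:round} and Lemma~\ref{lem:conc}(a) and (c). Since (c) covers the whole grid, the rounded profile may depend on the data. For $\nu=\hat\pi$ we have $g\equiv0$. For $\nu=(\pi_k',\hat\pi_{-k})$ we have $g\ge0$, because $\hat\pi_h(\cdot\mid s)$ is a coarse correlated equilibrium of its stage game. Hence
\[
\blam_k^\top\mathbf V_k^{(\pi_k',\hat\pi_{-k})}\le\hat V_{k,1}(s_1)+\epsilon/2\le\blam_k^\top\mathbf V_k^{\hat\pi}+\epsilon .
\]
This proves the first statement, as a Nash solver makes $\hat\pi$ a product policy.

For the second statement, fix any Markov policy $\nu$, player $k$ and weight $\blam\in\Delta_M$. Let $\hat Q$ and $\hat V$ be the action values and values of $\nu$ in the empirical model with reward $\blam^\top\hat{\mathbf r}_k$. Apply Lemma~\ref{lem:compare} with $y=SL$, $\eta=0$ and $g\equiv0$, using Lemma~\ref{lem:conc}(a) and (b). The true and empirical values differ by at most $\epsilon/2$. Thus every scalarized deviation gain, and in particular every coordinate of a gain, is accurate to within $\epsilon$. This gives both parts of the statement.

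Finally, Lemma~\ref{lem:round} and $N\le\log_2A$ give $\Gamma=\tilde O(\kappa)$. For $\epsilon\le1$ we have $L/\epsilon\le\Gamma/\epsilon^2$. As $L$ is logarithmic in $T$, the episode counts follow.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower} and Proposition~\ref{prop:eval} with one family of transition kernels. Lemma~\ref{lem:info} shows that certain sign questions about these kernels are expensive to answer. Lemma~\ref{lem:codes} builds the rewards and preferences, and Lemma~\ref{lem:reveal} shows that every approximate equilibrium answers one of the questions.

\paragraph{States and actions.} Let $d=\lfloor\log_2S\rfloor-2$, $K=\lfloor H/4\rfloor$, $H'=\lfloor H/2\rfloor$ and $\beta=128\epsilon/H'$. Under the hypotheses of either result, $H\ge16$ and $\beta\le1/2$. Let $D$ be a power of two with $4\le D\le S/4$. The states are $s_1$, the nodes of a complete binary tree of depth $d$, and $2D$ absorbing \emph{outcomes} $(j,\sigma)\in[D]\times\{\pm1\}$. These are at most $2^{d+1}+2D\le S$ states, and any remaining states are unreachable.

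Fix a surjection $a_2\mapsto y\in\{\pm1\}$ for player~2, and a surjection $a_1\mapsto(z_1,b)\in[\lfloor|\calA_1|/2\rfloor]\times\{\pm1\}$ for player~1. We call $b$ the \emph{bet}.

\paragraph{Transitions.} At $s_1$, the game moves to the root if $y=+1$ or $h=K$, and otherwise stays. At an internal node, $y$ selects a child. Every episode therefore reaches a leaf $\ell$ at a step $h\in\{d+2,\dots,K+d+1\}$, and player~2 alone decides the pair $(h,\ell)$. At the leaf, the \emph{addresses} of the players are $z_1$, $z_2=(h,\ell,a_2)$, and $z_k=a_k$ for $k\ge3$. The set $\calZ$ of tuples $\bz=(z_1,\dots,z_N)$ satisfies
\[
|\calZ|=K\,2^d\,\lfloor|\calA_1|/2\rfloor\prod_{k\ge2}|\calA_k|\ge\frac H8\cdot\frac S8\cdot\frac A3 .
\]
The unknown parameter is an array $\theta\in\{\pm1\}^{\calZ\times[D]}$. From a leaf, with addresses $\bz$ and bet $b$, the game moves to the outcome $(j,\sigma)$ with probability
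\begin{equation}\label{eq:kernel}
\frac{1+\beta\,b\,\sigma\,\theta_{\bz,j}}{2D}.
\end{equation}
This is the only random transition of the episode. Since $K+d+2\le H/2$, the last $H'$ steps are spent at the outcome. Transitions at unreachable triples are fixed independently of $\theta$. For $v\in[-1,1]^D$, write
\[
G_\theta(\bz,v)=\frac1D\sum_{j=1}^D\theta_{\bz,j}v_j .
\]

\begin{lemma}[Sign questions]\label{lem:info}
Let the rewards be deterministic and independent of $\theta$. Suppose that an algorithm uses at most $T$ episodes and outputs a sign $\hat b(\bz,v)$ for each $\bz\in\calZ$ and $v\in\{\pm1\}^D$. Suppose that for every $\theta$, with probability at least $1/2$,
\begin{equation}\label{eq:signs}
\hat b(\bz,v)=\sgn G_\theta(\bz,v)\quad\text{for all }(\bz,v)\text{ with }|G_\theta(\bz,v)|\ge1/4 .
\end{equation}
Then $T\ge|\calZ|D/(32\beta^2)\ge c_1H^3SAD/\epsilon^2$ for an absolute constant $c_1>0$.
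\end{lemma}
\begin{proof}
Let $\hat\theta$ be the first array, in a fixed order, that satisfies~\eqref{eq:signs} for the given output. If there is none, let it be a fixed default. Assume that the true $\theta$ satisfies~\eqref{eq:signs}, and that the rows $\theta_{\bz}$ and $\hat\theta_{\bz}$ differ in more than $D/4$ places. They then differ in at least $D/4+1$ places. Choose $v_j=\theta_{\bz,j}$ at these places, and choose the other entries so that their contribution to $\sum_j\theta_{\bz,j}v_j$ lies in $\{0,1\}$. Then $G_\theta(\bz,v)\ge1/4$ and $G_{\hat\theta}(\bz,v)\le-1/4$, which contradicts~\eqref{eq:signs}. Put $n_0=|\calZ|D\ge128$. We have shown that the event $E$ on which $\theta$ and $\hat\theta$ differ in at most $n_0/4$ entries has probability at least $1/2$.

Draw $\theta$ uniformly, and let $\Prob$ be the joint law of $\theta$, the algorithm's random seed, and the observations. Let $\mathbb Q$ be the same law when~\eqref{eq:kernel} is replaced by the uniform distribution. Under $\mathbb Q$, the array $\theta$ is independent of $\hat\theta$, so Hoeffding's inequality gives $\mathbb Q(E)\le e^{-n_0/8}$. The Kullback--Leibler divergence of~\eqref{eq:kernel} from the uniform distribution is at most its $\chi^2$-divergence, which equals $\beta^2$. Each episode contains one such transition. By the chain rule and the data processing inequality,
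\[
T\beta^2\ge\mathrm{KL}(\Prob\,\|\,\mathbb Q)\ge\Prob(E)\log\frac1{\mathbb Q(E)}-\log2\ge\frac{n_0}{16}-\log2\ge\frac{n_0}{32}.
\]
The last inequality of the lemma follows from $|\calZ|\ge HSA/192$ and $H'\ge H/3$.
\end{proof}

The rewards for Theorem~\ref{thm:lower} have two blocks of objectives. The first selects an address and the second encodes $v$. Let $F\in\{\pm1\}^{D\times D}$ be a Hadamard matrix, so that $FF^\top=F^\top F=DI$. One exists because $D$ is a power of two.

\begin{lemma}[Two codes]\label{lem:codes}
Let $Z=HSA$. Put $\gamma=1/4$ in case (i) of Theorem~\ref{thm:lower} and $\gamma=Z^{-2}$ in case (ii).
\begin{enumerate}
\item[(a)] For some $M_1\le M/2$, there are vectors $\mathbf c(z)\in[0,1]^{M_1}$ and weights $\bm\mu_z\in\Delta_{M_1}$, indexed by $z\in[Z]$, such that $\bm\mu_z^\top\mathbf c(z)\ge\bm\mu_z^\top\mathbf c(z')+\gamma$ for all $z'\ne z$.
\item[(b)] For every $v\in\{\pm1\}^D$, there is a probability vector $\bm\omega_v$ on $[D]\times\{\pm1\}$ such that $\sum_{i,e}\bm\omega_v(i,e)\,e\,F_{ji}=v_j/\sqrt D$ for all $j\in[D]$.
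\end{enumerate}
\end{lemma}
\begin{proof}
For (a) in case (i), let $l=\lceil8\log Z\rceil$. By Hoeffding's inequality, a Hamming ball of radius $l/4$ contains at most a fraction $e^{-l/8}\le1/Z$ of $\{0,1\}^l$. A greedy choice therefore gives $Z$ words at pairwise distance more than $l/4$. Index $M_1=2l\le18\log Z$ objectives by pairs in $[l]\times\{0,1\}$. Let $\mathbf c(z)$ be the indicator of the $l$ pairs (position, bit) of the $z$-th word, and let $\bm\mu_z=\mathbf c(z)/l$. Then $\bm\mu_z^\top\mathbf c(z)=1$ and $\bm\mu_z^\top\mathbf c(z')\le3/4$.

In case (ii), let $M_1=2$ and $t_z=z/Z$. Use the quadratic scoring rule $\mathbf c(z)=(1-(1-t_z)^2,\ 1-t_z^2)$ with $\bm\mu_z=(t_z,1-t_z)$. Then $\bm\mu_z^\top(\mathbf c(z)-\mathbf c(z'))=(t_z-t_{z'})^2\ge Z^{-2}$.

For (b), let $q=F^\top v/D^{3/2}$. Then $Fq=v/\sqrt D$ and $\|q\|_1\le\sqrt D\|q\|_2=1$. Set $\bm\omega_v(i,e)=\max\{eq_i,0\}+(1-\|q\|_1)/(2D)$.
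\end{proof}

\paragraph{Rewards and queries.} Let $D$ be the largest power of two not exceeding
\[
\min\big\{S/4,\ M/4,\ (H'/(64\epsilon))^2\big\}.
\]
Under the hypotheses of Theorem~\ref{thm:lower}, $D\ge4$ and $D=\Omega(\kappa)$. In both cases, the assumption on $\epsilon$ reads
\begin{equation}\label{eq:eps}
\epsilon\le\frac{\gamma}{128N}.
\end{equation}
Each player has at most $Z$ addresses, which we identify with distinct elements of $[Z]$. The first block has $M_1$ objectives. At a leaf, player $k$ receives $\mathbf c(z_k)$ in this block. The second block has $2D\le M/2$ objectives, indexed by pairs $(i,e)$. In each of the last $H'$ steps, at the outcome $(j,\sigma)$, objective $(i,e)$ pays
\[
\frac{1+y}2\ \text{ to player 1},\qquad\frac{1+\sigma y\,eF_{ji}}2\ \text{ to player 2}.
\]
All other rewards are zero. For $\bz^*\in\calZ$ and $v\in\{\pm1\}^D$, the query $\bLam(\bz^*,v)$ gives player $k$ the weights $\bm\mu_{z_k^*}/2$ on the first block and $\bm\omega_v/2$ on the second. In each of the last $H'$ steps, the scalarized rewards of players 1 and 2 are then
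\begin{equation}\label{eq:scal}
\frac{1+y}4\qquad\text{and}\qquad\frac14\Big(1+\frac{\sigma yv_j}{\sqrt D}\Big).
\end{equation}

\begin{lemma}[Equilibria reveal signs]\label{lem:reveal}
Let $\pi$ be an $\epsilon$-CCE for $\bLam(\bz^*,v)$, and let $\bar b=\E^\pi[b]$ be the expected bet at the leaf. If $|G_\theta(\bz^*,v)|\ge1/4$, then $\bar b\,G_\theta(\bz^*,v)>0$.
\end{lemma}
\begin{proof}
Let $p_k=\Prob^\pi(z_k\ne z_k^*)$. Let $\bar y(j,\sigma)$ be the mean of $y$ under $\pi_h(\cdot\mid(j,\sigma))$, averaged over the last $H'$ steps. Put $\bar v_j=(\bar y(j,+1)-\bar y(j,-1))/2\in[-1,1]$.

\emph{Players $k\ge3$.} By always playing $z_k^*$, player $k$ gains at least $\gamma p_k/2$. Hence $p_k\le2\epsilon/\gamma$.

\emph{Player 2.} Consider the deviation that realizes the address $z_2^*$ and then plays $y=\sigma v_j$ at each outcome. By~\eqref{eq:scal}, its reward in the second block is the same at all outcomes. Its gain is therefore at least
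\[
\frac{\gamma p_2}2+\frac{H'}{4\sqrt D}\,\E^\pi\big[1-\sigma v_j\bar y(j,\sigma)\big],
\]
where $(j,\sigma)$ is the random outcome. The quantity in brackets is nonnegative, and its sum over all outcomes equals $2\sum_j(1-v_j\bar v_j)=2\|v-\bar v\|_1$. Each outcome has probability at least $(1-\beta)/(2D)\ge1/(4D)$. Since the gain is at most $\epsilon$,
\[
p_2\le\frac{2\epsilon}\gamma,\qquad\frac{\|v-\bar v\|_1}D\le\frac{8\epsilon\sqrt D}{H'}\le\frac18 .
\]
Consequently, $G^*:=G_\theta(\bz^*,\bar v)$ has the sign of $G_\theta(\bz^*,v)$, and $|G^*|\ge1/8$. By~\eqref{eq:eps}, we also have $p:=\sum_{k\ge2}p_k\le1/64$.

\emph{Player 1.} Given the addresses $\bz$ and the bet $b$, equations~\eqref{eq:kernel} and~\eqref{eq:scal} show that the expected reward of player~1 in the second block is
\[
\frac{H'}4\Big(1+\frac1{2D}\sum_{j,\sigma}\bar y(j,\sigma)\Big)+32\epsilon\,b\,G_\theta(\bz,\bar v).
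\]
Here we used $\beta H'/4=32\epsilon$. A deviation of player~1 changes neither $\bar y$ nor the law of $(z_2,\dots,z_N)$. Let player~1 choose $z_1^*$ and the bet $\sgn G^*$ at every leaf. Since $|G_\theta(\bz,\bar v)|\le1$, the mean of $bG_\theta(\bz,\bar v)$ is at least $|G^*|-2p$ under this deviation. Under $\pi$ it is at most $\bar bG^*+2(p+p_1)$. Adding the gain in the first block gives
\[
\epsilon\ge\frac{\gamma p_1}2+32\epsilon\big(|G^*|-\bar bG^*-4p-2p_1\big)\ge32\epsilon\Big(\frac1{16}-\bar bG^*\Big).
\]
The second inequality uses $64\epsilon\le\gamma/2$, $|G^*|\ge1/8$ and $4p\le1/16$. Thus $\bar bG^*\ge1/32$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the learner on the game with parameter $\theta$. For each pair $(\bz,v)$, let $\hat b(\bz,v)$ be the sign of the expected bet under the policy returned for $\bLam(\bz,v)$, with $+1$ in case of a tie. The transitions before the leaf are known, so this sign can be computed from the policy alone. With probability at least $1/2$, all returned policies are $\epsilon$-CCEs, and Lemma~\ref{lem:reveal} then gives~\eqref{eq:signs}. Lemma~\ref{lem:info} and $D=\Omega(\kappa)$ complete the proof.
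\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
Use the same transitions, but let $D$ be the largest power of two not exceeding $S/4$. In each of the last $H'$ steps, give player~1 the reward $(1+y)/2$ in every objective. Set all other rewards to zero. For $\bz\in\calZ$, $v\in\{\pm1\}^D$ and $b\in\{\pm1\}$, let $\pi^b$ be a deterministic policy that realizes the addresses $\bz$, bets $b$, and plays $y=\sigma v_j$ at the outcomes. Choose $\pi^{+1}$ and $\pi^{-1}$ to differ only in the action of player~1 at the leaf.

Under $\pi^b$, every objective of player~1 has the value $\frac{H'}2(1+\beta bG_\theta(\bz,v))$. No other player can gain, so $\WPNG(\pi^b)$ is the best-response value of player~1 minus this number. The best-response value is the same for both bets. Therefore
\[
\WPNG(\pi^{-1})-\WPNG(\pi^{+1})=H'\beta\,G_\theta(\bz,v)=128\epsilon\,G_\theta(\bz,v).
\]
Estimates of the two gaps to within $\epsilon$ determine the sign of $G_\theta(\bz,v)$ whenever $|G_\theta(\bz,v)|\ge1/4$. The claim follows from Lemma~\ref{lem:info} and $D\ge S/8$.
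\end{proof}

\end{document}
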